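# Approximate Equilibria in Atomic Splittable Flow Over Time Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the atomic splittable flow over time games of Adamik and Sering, $k$ players send flow through a network of deterministic queues, and each wants as much of her own flow as possible to arrive by a deadline. On parallel edges, pure Nash equilibria exist if the players observe the exit times of the edges, but can fail to exist if they observe only the time. We study how far from a pure equilibrium these games can be when all players share one origin and one destination.

For any supply rates and any $\varepsilon>0$, we construct a series-parallel network in which every player can answer any strategies of her competitors so that she alone delivers a $(1-\varepsilon)$-fraction of the maximum flow over time. This holds even if the competitors observe all exit times. Hence $\alpha$-approximate equilibria can fail to exist for every $\alpha<k$. The bound is tight for equal supply rates, where every network has a $k$-approximate equilibrium.

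On parallel edges, in contrast, a $1.2985$-approximate equilibrium always exists without any observation of the network. For $k\ge3$ players with equal supply rates, the best factor in this setting is exactly $k(1-\mathrm e^{1-k})/(k-1)$, which is $1.2969\ldots$ for $k=3$.

## 1 Introduction

When a few large operators, such as freight companies or navigation services, control the traffic in a network, each has enough weight to influence the congestion that the others meet. In static models with suitably convex costs, this competition has a pure Nash equilibrium. Once flow moves over time and waits in first-in-first-out queues, the order of arrival matters. An operator who knows her competitors' plans can place her flow just in front of theirs and make them miss a deadline.

Adamik and Sering [1] formalized this situation as *atomic splittable flow over time games*. They showed that pure equilibria can fail to exist on two parallel edges if strategies depend on time only. They also showed that equilibria exist on all parallel-edge networks if the players see the current exit time of every edge. They asked for larger classes of networks with equilibria, and suggested that a common origin and destination might be a necessary restriction.

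The absence of an exact equilibrium need not make a game very unstable. The deviation used in [1] moves a small amount of flow for a small gain. One might therefore hope for profiles in which no player can gain much, at least when all players have the same origin, destination and size. We show that this is true on parallel edges. On series-parallel networks it fails as badly as possible: a responding player can take almost the entire throughput, however small her share of the supply.

**Related work.** Maximum flows over time go back to Ford and Fulkerson [7]. See [6] for continuous time and [16] for a survey. The deterministic queuing model is due to Vickrey [18]. Koch and Skutella [10] studied its equilibria when every particle is a player, and such equilibria exist [3]. Pure equilibria also exist in the packet model of Cao et al. [2], where each player owns one packet and the destination is common. Players who own several packets were considered by Peis et al. [13]. In static splittable games, existence follows from Rosen's theorem [14].

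Olver et al. [11] studied approximate equilibria among infinitesimal particles. Oosterwijk et al. [12] analyzed selfish particles with a deadline. In their model, filling parallel edges one after another leads to the constant $1-1/\mathrm e$, and a related effect underlies our constants for parallel edges. For atomic splittable flow over time games, the closest work is [1], and we know of no published bounds on approximate equilibria.

Two of our tools come from other areas. The random thresholds in Lemma 3 have the distribution of the deviating bid in the smoothness analysis of first-price auctions [17], a relative of the distribution used for online matching [5, 9]. The responding player meets these thresholds by Jackson's earliest-due-date rule [8].

**Contribution and overview.** The *threshold* of a class of games is the infimum of all $\alpha$ such that every game in the class has a pure $\alpha$-approximate equilibrium. For $k\ge3$ players with common terminals and equal supply rates, the thresholds are as follows, where
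$$\gamma_k:=\frac{k}{k-1}\bigl(1-\mathrm e^{1-k}\bigr).$$

| Information | Parallel edges | Parallel paths | Series-parallel networks | All networks |
|---|---|---|---|---|
| Time only | $\gamma_k$ | $\gamma_k$ | $k$ | $k$ |
| Time and exit times | $1$ (from [1]) | $\gamma_k$ | $k$ | $k$ |

The last two columns also hold for $k=2$.

Section 2 recalls the model and proves the elementary upper bound $k$. Section 3 treats parallel edges, including the bound $1.2985$ for arbitrary supply rates. Its key lemma shows how a player can enlarge her share of a stream of flow while staying evenly spread within it. Because she stays evenly spread, the step can be repeated. Section 4 does so to prove our main result, Theorem 5, and also obtains the threshold $k$ for a quickest flow objective. Section 5 lists open questions.

## 2 Games and Approximate Equilibria

We use the model of [1], restricted to common terminals.

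**Game setting.** Each edge $e$ of a directed graph has a transit time $\tau_e>0$ and a capacity $\nu_e>0$. There are $k\ge2$ players, all with origin $s$ and destination $t$. From time $0$ on, flow of player $j$ appears at $s$ at her supply rate $d_j>0$. We write $D=\sum_jd_j$ and $d_{\min}=\min_j d_j$, and call the players *equal* if all $d_j$ coincide. Flow leaves the network when it reaches $t$. The payoff $\rho_j$ is the volume of player $j$'s flow that reaches $t$ by the horizon $H$.

**Flow dynamics.** Let $F^+_{e,j}(\theta)$ and $F^-_{e,j}(\theta)$ be the volumes of player $j$ that have entered and left $e$ by time $\theta$. Let $F_e^\pm$ be their sums over all players. We use the standard integrated form of the queuing model. Nothing leaves $e$ before time $\tau_e$, and
$$F_e^-(\theta+\tau_e)=\min_{0\le\xi\le\theta}\bigl(F_e^+(\xi)+\nu_e(\theta-\xi)\bigr).\tag{1}$$
In particular, the outflow rate never exceeds $\nu_e$. The queue length is $z_e(\theta)=F_e^+(\theta)-F_e^-(\theta+\tau_e)$, and the *exit time* is
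$$T_e(\theta)=\theta+\frac{z_e(\theta)}{\nu_e}+\tau_e=\tau_e+\max_{0\le\xi\le\theta}\Bigl(\xi+\frac{F_e^+(\theta)-F_e^+(\xi)}{\nu_e}\Bigr).\tag{2}$$
This function is continuous and non-decreasing. Flow leaves an edge in the order in which it entered:
$$F^-_{e,j}(T_e(\theta))=F^+_{e,j}(\theta).\tag{3}$$
We set all inflow rates to zero after $H$, so that these formulas make sense at all times.

**Strategies.** At every node other than $t$, a strategy prescribes the proportions in which the player's arriving flow is split among the outgoing edges.

- With *temporal information*, the proportions are measurable functions of $\theta$.
- With *information on exit times*, they are functions $g$ of $I=(\theta,(T_e(\theta))_e)$. As in [1], they must be right-Lipschitz: at each $I$ we have $|g(I+x)-g(I)|=O(\|x\|)$ as $x\to0$ through non-negative vectors. Along any flow, the proportions are then right-continuous in time, and hence measurable.

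A *step strategy* depends on time only and is constant on each of finitely many intervals $[\theta',\theta'')$ that partition the time axis. Step strategies belong to both strategy spaces.

A profile of temporal strategies determines a unique flow, which can be built in time steps of length $\min_e\tau_e$. For strategies that use exit times, we do not need the general existence and uniqueness theorem of [1]. Our upper bounds hold for every flow that a deviation might produce, and we check uniqueness directly for the networks in our lower bounds.

**Approximate equilibria.** For $\alpha\ge1$, a pure strategy profile $g$ is an *$\alpha$-equilibrium* if
$$\rho_j(g'_j,g_{-j})\le\alpha\,\rho_j(g)$$
for every player $j$ and every strategy $g'_j$.

Let $\mathrm{OPT}$ be the value of a maximum flow over time with horizon $H$ and network inflow rate at most $D$, where waiting at nodes is allowed. In every outcome of the game, $\sum_j\rho_j\le \mathrm{OPT}$. The theorem of Ford and Fulkerson [7, 6, 16] states that
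$$\mathrm{OPT}=\max_x\Bigl(H|x|-\sum_e\tau_ex_e\Bigr),\tag{4}$$
where $x$ ranges over the static $s$-$t$-flows with $x_e\le\nu_e$ and value $|x|\le D$. This gives a first upper bound.

**Proposition 1.** *In every network there is a profile of constant strategies with $\rho_j=\mathrm{OPT}\cdot d_j/D$ for all $j$. In both information models it is a $(D/d_{\min})$-equilibrium. For equal players it is a $k$-equilibrium.*

*Proof.* We may assume $\mathrm{OPT}>0$. Let $x$ be optimal in (4). Its support is acyclic, because transit times are positive. At each node $v\ne t$ of the support, let all players split their flow in proportions $g_e$ proportional to the values $x_e$ on the outgoing edges. The proportions at other nodes are arbitrary. Player $j$ then owns the fraction $d_j/D$ of the flow on every edge.

The numbers $x_P=|x|\prod_{e\in P}g_e$, for the $s$-$t$-paths $P$ in the support, form a path decomposition of $x$. Consider the reference flow that enters each $P$ at rate $x_P$ from time $0$ on and never waits. It splits at the nodes in the proportions $g_e$, and its cumulative inflow $G_e$ into $e$ has slope at most $x_e\le\nu_e$.

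If $F_e^+\ge G_e$ on $[0,H]$, then (1) gives $F_e^-(\theta+\tau_e)\ge G_e(\theta)$ for $\theta\le H$. As $D\ge|x|$, induction in topological order proves both inequalities for all edges of the support. Therefore
$$\sum_j\rho_j\ \ge\ \sum_Px_P\Bigl(H-\sum_{e\in P}\tau_e\Bigr)=\mathrm{OPT}.$$
This proves the formula for $\rho_j$. The remaining claims follow because no deviation yields more than $\mathrm{OPT}$. ∎

The last step allows the deviating player to take the whole optimum. Section 4 shows that this estimate cannot be improved in general.

## 3 Temporal Information on Parallel Edges

In this section all edges lead from $s$ to $t$. We begin with a quantitative version of the non-existence theorem of [1].

**Theorem 2.** *For every $k\ge2$ and $\alpha<\gamma_k$, there is a game with $k$ equal players on identical parallel edges that has no $\alpha$-equilibrium with temporal information.*

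The idea is to view the edges as many small bins of size $\Delta$. For each bin, the responding player draws a threshold $\Delta U$. She concedes this much to her competitors, and sends $\Delta(1-U)$ units herself before they exceed it. Suppose they have $\lambda$ units of flow for each of hers. We choose the distribution of $U$ so that each unit they send, into any bin, makes at most $1/\lambda$ units of her flow fall due in expectation. She can then meet almost all due dates.

Her share of the bins will be $(1-\mathrm e^{-\lambda})/\lambda$. In other words, the ratio of their flow to hers drops from $\lambda$ to
$$\Lambda(\lambda):=\frac{\lambda}{1-\mathrm e^{-\lambda}}-1 .$$
We have $\Lambda(\lambda)=\lambda-1+\lambda/(\mathrm e^\lambda-1)$. The inequalities $1-\mathrm e^{-\lambda}<\lambda$ and $\mathrm e^\lambda-1\ge\lambda+\lambda^2/2$ therefore give
$$0<\Lambda(\lambda)\le\lambda-\frac{\lambda}{2+\lambda}\qquad\text{for }\lambda>0.\tag{5}$$

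In the next lemma, $A_i$ is the competitors' cumulative flow into bin $i$, and $B$ is the cumulative flow available to the responding player. Theorem 2 needs only the case $m=n$. The other prefixes are used in Section 4.

**Lemma 3.** *Let $\lambda>0$, $\delta\ge0$ and $0<\eta\le1$. Let $n\ge(1+\Lambda(\lambda))^2/\eta^3$ be an integer and put $\Delta=(1+\Lambda(\lambda))/n$, so that $\Delta\le\eta$. Let $A_1,\dots,A_n,B$ be continuous non-decreasing functions on $[\theta^-,\theta^+]$ that vanish at $\theta^-$. Suppose that*
$$B(\theta)\ge\frac1\lambda\sum_{i=1}^nA_i(\theta)-\delta\ \text{ for all }\theta,\qquad B(\theta^+)\ge1-\delta .$$
*Then there are a right-continuous step function $\pi:[\theta^-,\theta^+)\to\{1,\dots,n\}$ and times $\theta_1,\dots,\theta_n\in[\theta^-,\theta^+]$ such that the functions $B_i(\theta)=\int_{\theta^-}^{\theta}\mathbf 1[\pi=i]\,\mathrm dB$ satisfy*

*(i) $A_i(\theta_i)+B_i(\theta_i)\le\Delta$ for all $i$;*

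*(ii) $\sum_{i\le m}B_i(\theta_i)\ge m/n-\delta-4\eta$ for all $m\le n$.*

*Proof.* **Choosing the thresholds.** Let $U_1,\dots,U_n$ be independent random variables with density $1/(\lambda(1-u))$ on $[0,1-\mathrm e^{-\lambda}]$. Put
$$p_i=\Delta(1-U_i),\qquad Q(\theta)=\sum_ip_i\,\mathbf 1[\Delta U_i\le A_i(\theta)].$$
Since $\Delta(1-\mathrm e^{-\lambda})/\lambda=1/n$, integration gives
$$\mathbb E\,p_i=\frac1n,\qquad \mu(\theta):=\mathbb E\,Q(\theta)=\sum_i\min\Bigl\{\frac{A_i(\theta)}\lambda,\frac1n\Bigr\}.$$
The function $\mu$ is continuous and non-decreasing, with $\mu(\theta^-)=0$ and $\mu\le\min\{1,B+\delta\}$. For $l=1,\dots,\lceil1/\eta\rceil$, let $\xi_l$ be the largest $\theta$ with $\mu(\theta)\le l\eta$.

A sum of $n$ independent variables with values in $[0,\Delta]$ has variance at most $n\Delta^2/4\le\eta^3/4$. By Chebyshev's inequality, each of the conditions $Q(\xi_l)\le\mu(\xi_l)+\eta$ fails with probability at most $\eta/4$. By Kolmogorov's inequality, the same is true of the condition
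$$\Bigl|\sum_{i\le m}p_i-\frac mn\Bigr|\le\eta\qquad\text{for all }m\le n.\tag{6}$$
The total failure probability is at most $(\lceil1/\eta\rceil+1)\eta/4\le3/4$. Fix an outcome in which all these conditions hold.

For each $\theta$ there is an $l$ with $\theta\le\xi_l$ and $\mu(\xi_l)\le\mu(\theta)+\eta$. Since $Q$ is non-decreasing,
$$Q(\theta)\le B(\theta)+\delta+2\eta\qquad\text{for all }\theta.\tag{7}$$

**Meeting the thresholds.** Regard $i$ as a job of size $p_i$ with due date
$$r_i=\max\{\theta\in[\theta^-,\theta^+]:A_i(\theta)\le\Delta U_i\}.$$
We claim that
$$\sum_{i:\,r_i\le\theta}p_i\le B(\theta)+\delta+2\eta\qquad\text{for all }\theta\in[\theta^-,\theta^+].\tag{8}$$
If $r_i\le\theta<\theta^+$, then $\Delta U_i=A_i(r_i)\le A_i(\theta)$. So for $\theta<\theta^+$ the claim follows from (7). For $\theta=\theta^+$ it follows from (6) and $B(\theta^+)\ge1-\delta$.

Sort the jobs by due date. Discard the shortest initial segment of total size at least $\delta+2\eta$, or all jobs if there is no such segment. The discarded size is at most $\delta+2\eta+\Delta\le\delta+3\eta$.

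Serve the remaining jobs in the sorted order, starting at $\theta^-$. That is, keep $\pi=i$ until $B$ has grown by $p_i$, call that moment $\theta_i$, and pass to the next job. After the last job, let $\pi=1$. By (8), the remaining jobs up to and including $i$ have total size at most $B(r_i)$. Thus $\theta_i$ exists and $\theta_i\le r_i$, which gives
$$A_i(\theta_i)+B_i(\theta_i)\le\Delta U_i+p_i=\Delta .$$
For discarded jobs put $\theta_i=\theta^-$. This proves (i). Statement (ii) follows from (6) by subtracting the discarded size. ∎

*Proof of Theorem 2.* Let all supply rates be $1$ and put $\lambda=k-1$. For small $\eta$, choose $n$ and $\Delta$ as in Lemma 3. Take $n$ edges with transit time $1$ and capacity $\nu=\eta/n$, and let $H=1+\Delta/\nu$. Each edge delivers at most $\Delta$ by time $H$. Hence, in any profile, some player $j$ has payoff at most $n\Delta/k=1/\gamma_k$.

Let $A_i$ be the cumulative inflow of the other players into edge $i$. It does not depend on the strategy of $j$. Apply Lemma 3 on $[0,1]$ with $B(\theta)=\theta$ and $\delta=0$. Let $j$ send her flow into edge $\pi(\theta)$ for $\theta<1$, and into edge $1$ afterwards.

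By (i), the queue of edge $i$ at time $\theta_i$ is at most $\Delta$, so $T_i(\theta_i)\le H+1$. By (3) and (ii), at least $1-4\eta$ units of her flow arrive by time $H+1$. At most $n\nu=\eta$ units arrive during $[H,H+1]$. Her new payoff is therefore at least $1-5\eta$, which exceeds $\alpha/\gamma_k$ for small $\eta$. ∎

**A matching upper bound.** The function $(\mathrm e^\lambda-1-\lambda)/\lambda^2$ increases from $1/2$ to infinity on $(0,\infty)$. Hence $\mathrm e^\lambda=1+\lambda+\lambda^2$ has a unique positive solution $\lambda^*=1.793\ldots$, and $\mathrm e^\lambda\ge1+\lambda+\lambda^2$ for $\lambda\ge\lambda^*$. Put
$$\kappa=\lambda^*\mathrm e^{-\lambda^*}=0.29842\ldots$$

**Theorem 4.** *Every game on parallel edges, with arbitrary capacities, transit times and supply rates, has a profile of step strategies with $\rho_j=\mathrm{OPT}\cdot d_j/D$ for all $j$ and the following properties.*

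*(a) Whatever inflow rates player $j$ uses instead, her payoff is at most $(1+\kappa)\rho_j$.*

*(b) If $\lambda=(D-d_j)/d_j$ is at least $\lambda^*$, her payoff is at most $\frac{1+\lambda}{\lambda}(1-\mathrm e^{-\lambda})\,\rho_j$.*

*In particular, the profile is a $1.2985$-equilibrium. For $k\ge3$ equal players it is a $\gamma_k$-equilibrium.*

In this profile, the players first fill the edges that will soon become useless. They then fill the remaining edges at a common relative speed. They continue after the planned flow has filled these edges, which limits what a deviating player can collect late.

*Proof.* Scale the flow so that $D=1$. Put $h_e=H-\tau_e$. Edges with $h_e\le0$ deliver nothing, and we ignore them. All players will use the same proportions, so player $j$ receives the fraction $d_j$ of the total payoff.

**Step 1: The uncongested phase.** Let $N(\theta)=\sum_{e:\,h_e>\theta}\nu_e$, and let $\theta_0$ be the first time $\theta\ge0$ with $N(\theta)\le1$. Put $V=\sum_e\nu_e\max\{h_e-\theta_0,0\}$. Of the flow that appears after $\theta_0$, at most $V$ can arrive in time. Thus $\mathrm{OPT}\le\theta_0+V$.

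Before $\theta_0$, use the proportions $\nu_e/N(\theta)$ on the edges with $h_e>\theta$. No queue forms, and all of this flow arrives in time, so no player can do better with this part of her supply. If $V=0$, we are done.

Otherwise it suffices to deliver another $V$ units, and to bound the volume that a deviating player sends after $\theta_0$ and delivers in time. Move the origin of time to $\theta_0$, divide times and volumes by $V$, and again ignore edges with $h_e\le0$. With $V_e=\nu_eh_e$ we now have
$$\sum_e\nu_e\le1,\qquad\sum_eV_e=1 .$$

**Step 2: The rest of the profile.** Call $e$ *short* if $h_e<1$ and *long* otherwise. There is at least one long edge. Let $N_0$ be the total capacity of the long edges, and let $S$ be the sum of $V_e$ over the short edges. If there are no short edges, put $\sigma=0$. Otherwise put $\sigma=S/(1-N_0)$. Then $\sigma<1$, because $S<\sum_{e\text{ short}}\nu_e\le1-N_0$.

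During $[0,\sigma)$, every long edge receives the proportion $\nu_e$. The remaining proportion $1-N_0$ is divided, according to capacity, among the short edges that have not yet received $V_e$ in the planned flow. Each short edge thus receives flow at rate at least $\nu_e$ until it has received $V_e$. This has happened for all of them by time $\sigma$.

For a long edge put $R_e=\nu_e(h_e-\sigma)$. These numbers sum to $1-S-N_0\sigma=1-\sigma$. From time $\sigma$ to the end of the game, each long edge receives the proportion $R_e/(1-\sigma)$, which is at least $\nu_e$.

Every edge now operates at capacity throughout $[0,h_e]$ and delivers $V_e$. So the profile attains $\mathrm{OPT}$.

**Step 3: Deviations.** Let player $j$ deviate, and write $b=d_j$, $a=1-b$ and $\lambda=a/b$. Let $r_e\le h_e$ be the last time with $T_e(r_e)=H$. By (3), her delivered flow on $e$ is the flow that she sends up to time $r_e$. Let $y_e$ be her inflow rate into $e$ on $[0,r_e]$, extended by zero. If $r_e<0$, let $y_e=0$. We must bound $Y=\sum_e\int y_e$, which equals $b$ if she does not deviate.

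Regardless of any queues that she created before time $0$, equation (2) gives
$$F_e^+(r_e)-F_e^+(\xi)\le\nu_e(h_e-\xi)\qquad\text{for }0\le\xi\le r_e.\tag{9}$$
Fix $c\in(0,1]$ and define
$$\varphi(\theta)=\frac{\max\{\theta-\sigma,0\}}{1-\sigma},\qquad w(\theta)=\frac{c}{\max\{1-a\varphi(\theta),\,c\}} .$$
The weight $w$ is non-decreasing, takes values in $[c,1]$, and equals $c$ on $[0,\sigma]$. We claim that every edge satisfies
$$\int w\,y_e\le cV_e.\tag{10}$$

*Case 1: $r_e\le\sigma$.* Here $w=c$ wherever $y_e>0$. Either $y_e=0$, or (9) with $\xi=0$ proves the claim.

*Case 2: $r_e>\sigma$ and $e$ is short.* The other players send $aV_e$ into $e$ during $[0,\sigma]$, so $\int y_e\le bV_e$ by (9). Since $r_e<1$, we have $w\le w(1)\le c/b$ on $[0,r_e]$.

*Case 3: $r_e>\sigma$ and $e$ is long.* Let $Y_1$ and $Y_2$ be the integrals of $y_e$ over $[0,\sigma]$ and $[\sigma,r_e]$. In these two intervals the other players send $a\nu_e\sigma$ and $aR_e\varphi(r_e)$. Put $Z=R_e(1-a\varphi(r_e))$. Applying (9) with $\xi=\sigma$ and with $\xi=0$ gives $Y_2\le Z$ and $Y_1+Y_2\le b\nu_e\sigma+Z$. Hence
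$$\int w\,y_e\le c(Y_1+Y_2)+(w(r_e)-c)Y_2\le cb\nu_e\sigma+w(r_e)Z\le c(\nu_e\sigma+R_e)=cV_e .$$

This proves (10). Since $\sum_ey_e\le b$ and $\sum_eV_e=1$, we obtain
$$Y\le c+b\int_0^\infty(1-w)=c+b\sigma(1-c)+b(1-\sigma)\frac{1-c+c\ln c}{a}.$$
Equivalently, $Y/b\le\sigma\Gamma_1+(1-\sigma)\Gamma_0$, where
$$\Gamma_1=1+\lambda c,\qquad\Gamma_0=\frac{1+\lambda}{\lambda}\bigl(1+\lambda c-c+c\ln c\bigr).$$

**Step 4: Choosing $c$.** For (b), take $c=\mathrm e^{-\lambda}$. Then $\Gamma_0$ is the claimed factor. The inequality $\Gamma_1\le\Gamma_0$ is equivalent to $1+\lambda+\lambda^2\le\mathrm e^\lambda$, which holds for $\lambda\ge\lambda^*$.

For (a) with $\lambda\le\kappa$, take $c=1$. Then $\Gamma_0=\Gamma_1=1+\lambda\le1+\kappa$.

For (a) with $\lambda>\kappa$, take $c=\kappa/\lambda$. Then $\Gamma_1=1+\kappa$, and $\Gamma_0\le1+\kappa$ is equivalent to
$$\psi(\lambda):=\kappa\Bigl(1+\ln\frac\lambda\kappa\Bigr)-\frac{(1+\kappa)\lambda}{1+\lambda}\ \ge\ 0 .$$
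The derivative is
$$\psi'(\lambda)=\frac{\kappa(1+\lambda+\lambda^2)-\lambda}{\lambda(1+\lambda)^2},$$
and its zeros are $1/\lambda^*$ and $\lambda^*$. So $\psi$ increases on $[\kappa,1/\lambda^*]$, decreases on $[1/\lambda^*,\lambda^*]$, and increases afterwards. We have $\psi(\kappa)=0$. We also have $\psi(\lambda^*)=0$, because $\ln(\lambda^*/\kappa)=\lambda^*$ and $\kappa(1+\lambda^*)^2=(1+\kappa)\lambda^*$. Thus $\psi\ge0$ on $[\kappa,\infty)$.

Finally, $k\ge3$ equal players have $\lambda=k-1>\lambda^*$, and the factor in (b) is $\gamma_k$. ∎

Over all numbers of players and all supply rates, Theorems 2 and 4 place the threshold for parallel edges with temporal information between $\gamma_3>1.2969$ and $1+\kappa<1.2985$.

## 4 Exit Times in Series-Parallel Networks

We now show that the advantage of the responding player can be amplified until almost nothing is left for the others.

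**Theorem 5.** *For all supply rates $d_1,\dots,d_k$ and every $\varepsilon\in(0,1)$, there are a series-parallel network and a horizon with $\mathrm{OPT}>0$ such that the following holds in both information models. For every player $j$ and all strategies of the other players, $j$ has a step strategy with payoff at least $(1-\varepsilon)\mathrm{OPT}$.*

*The network is a series composition of $O(D/d_{\min}+\log(1/\varepsilon))$ stages, each consisting of parallel paths with two edges.*

Each stage realizes the bins of Lemma 3, and three features make the repetition work.

- The choice of a bin precedes the queue by so much time that the competitors see no congestion until it is too late. Such a delay was proposed as an obstacle to equilibria in [1, Section 5], for players with different origins.
- The capacities within a stage grow geometrically, so the bins empty almost one after another. The prefix bounds in Lemma 3(ii) then become the hypothesis of the lemma for the next stage, with $\Lambda(\lambda)$ in place of $\lambda$.
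- Each stage is much slower than the previous one, so the time needed to load its bins is negligible.

For large $\lambda$ we have $\Lambda(\lambda)\approx\lambda-1$. Among many equal players, each stage therefore removes about one competitor's worth of flow.

**The network.** By scaling supplies and capacities, assume $d_{\min}=1$. Fix an integer $L\ge1$ and $\eta\in(0,1]$. Put $n=\lceil D^2/\eta^3\rceil$ and $W_\ell=2^{n\ell}$. Starting from $\lambda_0=D-1$, $\delta_0=0$ and $H_0=1$, define for $\ell=1,\dots,L$
$$\lambda_\ell=\Lambda(\lambda_{\ell-1}),\qquad\Delta_\ell=\frac{1+\lambda_\ell}{n},$$
$$\delta_\ell=(\delta_{\ell-1}+7\eta)\Bigl(1+\frac1{\lambda_\ell}\Bigr),\qquad H_\ell=H_{\ell-1}+1+W_\ell .$$
By (5), $1+\lambda_\ell\le D$. So $n$ is large enough for Lemma 3 with $\lambda=\lambda_{\ell-1}$, and $\Delta_\ell\le\eta$.

The network has nodes $s=v_0,v_1,\dots,v_L=t$, and the horizon is $H=H_L$. Stage $\ell$ consists of $n$ paths from $v_{\ell-1}$ to $v_\ell$, each with its own middle node. With $h_{\ell,i}=2^{1-i}W_\ell$, path $i$ consists of

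- an *access edge* with capacity $D$ and transit time $W_{\ell-1}$, followed by
- a *bottleneck* with capacity $\nu_{\ell,i}=\Delta_\ell/h_{\ell,i}$ and transit time $1+W_\ell-h_{\ell,i}$.

All transit times are at least $1$, and
$$\sum_{i=1}^n\nu_{\ell,i}<\frac{\Delta_\ell}{W_{\ell-1}}\le1.\tag{11}$$
Flow therefore reaches every node $v_\ell$ at rate at most $D$, and no access edge ever has a queue.

By induction on $\ell$, the shortest transit time from $s$ to $v_\ell$ is $H_\ell-W_\ell$, and the shortest one via path $i$ of stage $\ell$ is $H_\ell-h_{\ell,i}$. Hence every flow over time has the following property:

> (P) Bottleneck $i$ of stage $\ell$ delivers nothing before time $H_\ell-h_{\ell,i}$, and at most $\Delta_\ell$ by time $H_\ell$.

In particular, $\mathrm{OPT}\le1+\lambda_L$.

**Lemma 6.** *In this network, every strategy profile induces a unique flow, up to null sets. If a player changes her proportions only at $v_\ell$, where $\ell<L$, then up to time $H_\ell$ the only flow rates that change are her own inflow rates into the access edges leaving $v_\ell$.*

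*Proof.* Suppose the inflows are known up to time $\theta$. Since transit times are at least $1$, they determine all outflows up to time $\theta+1$. A bottleneck is the only edge leaving its tail, so its inflow and exit time are determined up to $\theta+1$ as well. The exit time of an access edge does not depend on the flow. The strategies therefore prescribe unique measurable inflow rates into the access edges up to $\theta+1$. Induction gives existence and uniqueness on every initial time interval.

For the second claim, take the original flow on $[0,H_\ell)$ and redistribute the player's flow at $v_\ell$ according to her new proportions. Nothing reaches $v_\ell$ before $H_\ell-W_\ell$, and the access edges leaving $v_\ell$ have transit time $W_\ell$. So these edges still have no outflow before $H_\ell$, and no exit time changes on $[0,H_\ell)$. The modified flow thus obeys the new profile on this interval. By uniqueness, it is the induced flow there. ∎

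**The response.** Fix a player $j$ and the strategies of all other players. Let $B^\ell(\theta)$ be the volume of her flow that has reached $v_\ell$ by time $\theta$. Let $A^\ell(\theta)$ be the corresponding volume of all other players together. For $\ell=0$, these are the cumulative supplies.

**Lemma 7.** *For each $\ell\in\{0,\dots,L\}$, player $j$ has a step strategy for which*
$$B^\ell(\theta)\ge\frac{A^\ell(\theta)}{\lambda_\ell}-\delta_\ell\ \text{ on }[H_\ell-W_\ell,H_\ell],\qquad B^\ell(H_\ell)\ge1-\delta_\ell.\tag{12}$$

*Proof.* For $\ell=0$ any step strategy works, because $B^0(\theta)=d_j\theta\ge\theta$ and $A^0(\theta)\le\lambda_0\theta$.

Let $\ell\ge1$, and take a step strategy that satisfies (12) for $\ell-1$. We drop the index $\ell$ from $\Delta_\ell$, $h_{\ell,i}$ and $\nu_{\ell,i}$. Let $A_i$ be the cumulative inflow of the other players into access edge $i$ of stage $\ell$, so that $\sum_iA_i=A^{\ell-1}$.

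Apply Lemma 3 on $[H_{\ell-1}-W_{\ell-1},H_{\ell-1}]$ with $B=B^{\ell-1}$, $\lambda=\lambda_{\ell-1}$ and $\delta=\delta_{\ell-1}$. Change the strategy of $j$ at $v_{\ell-1}$ so that she uses path $\pi(\theta)$ where $\pi$ is defined, and path $1$ at all other times. The result is a step strategy. By Lemma 6, the change leaves $B^{\ell-1}$ and all $A_i$ unchanged up to time $H_{\ell-1}$. So conclusions (i) and (ii) of Lemma 3 hold for the new flow.

By (i), at most $\Delta$ units have entered bottleneck $i$ by time $\theta_i+W_{\ell-1}$, and $B_i(\theta_i)$ of them are hers. By (2) and (3), they have all left by time
$$\theta_i+W_{\ell-1}+\frac{\Delta}{\nu_i}+(1+W_\ell-h_i)\ \le\ H_\ell+W_{\ell-1}.$$
The outflow rate is at most $\nu_i$. Hence, by any time $\theta\le H_\ell$, the volume of her flow that this bottleneck has delivered is at least
$$B_i(\theta_i)-\nu_i(H_\ell-\theta)-\nu_iW_{\ell-1}.\tag{13}$$

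Fix $\theta\in[H_\ell-W_\ell,H_\ell]$, and let $m\le n$ be the largest index with $h_m\ge H_\ell-\theta$. It exists because $h_1=W_\ell$. Since the capacities double from one path to the next,
$$(H_\ell-\theta)\sum_{i\le m}\nu_i\le h_m\cdot2\nu_m=2\Delta .$$
Now sum (13) over $i\le m$, and use (ii), (11) and $\Delta\le\eta$. With $\delta'=\delta_{\ell-1}+7\eta$, this gives
$$B^\ell(\theta)\ge\frac mn-\delta_{\ell-1}-4\eta-3\Delta\ge\frac mn-\delta'.\tag{14}$$

By (P), the paths with $i>m$ have delivered nothing by time $\theta$, and each other path has delivered at most $\Delta$. Thus $A^\ell(\theta)+B^\ell(\theta)\le(1+\lambda_\ell)m/n$. Using (14) twice, we get
$$\frac{A^\ell(\theta)}{\lambda_\ell}\le\frac mn+\frac{\delta'}{\lambda_\ell}\le B^\ell(\theta)+\delta'\Bigl(1+\frac1{\lambda_\ell}\Bigr)=B^\ell(\theta)+\delta_\ell .$$
For $\theta=H_\ell$ we have $m=n$, and (14) gives $B^\ell(H_\ell)\ge1-\delta_\ell$. ∎

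*Proof of Theorem 5.* By (5), a stage lowers $\lambda_\ell$ by at least $1/3$ while $\lambda_\ell\ge1$. Afterwards, each stage multiplies it by at most $2/3$. So $\lambda_L\le\varepsilon/2$ for some $L=O(D+\log(1/\varepsilon))$.

The numbers $\lambda_\ell$ do not depend on $\eta$, and $\delta_L$ is proportional to $\eta$. Choose $\eta$ so that $\delta_L\le\varepsilon/2$. The resulting network depends neither on $j$ nor on any strategy. By Lemma 7, player $j$ has a step strategy with payoff
$$B^L(H)\ge1-\frac\varepsilon2\ge(1-\varepsilon)\Bigl(1+\frac\varepsilon2\Bigr)\ge(1-\varepsilon)\mathrm{OPT}.$$
This payoff is positive, so $\mathrm{OPT}>0$. ∎

**Consequences.** The first consequence is that Proposition 1 is best possible for equal players.

**Corollary 8.** *For all $k\ge2$, all supply rates and every $\alpha<k$, some game on a series-parallel network has no $\alpha$-equilibrium, in either information model. For $k$ equal players, the threshold is exactly $k$, both for series-parallel networks and for all networks.*

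*Proof.* Apply Theorem 5 with $\varepsilon$ such that $(1-\varepsilon)k>\alpha$. In every profile, some player receives at most $\mathrm{OPT}/k$, and she can secure $(1-\varepsilon)\mathrm{OPT}$. The upper bound is Proposition 1. ∎

A *parallel-path network* consists of $s$-$t$-paths that share no edges or inner nodes. Already in these networks, exit times do not improve the threshold.

**Corollary 9.** *For $k\ge3$ equal players on parallel-path networks, the threshold is exactly $\gamma_k$ in both information models.*

*Proof.* For $L=1$, our network consists of parallel paths. In every profile, some player receives at most $(1+\lambda_1)/k=1/\gamma_k$. By Lemma 7 she can secure $1-\delta_1$, and $\delta_1\to0$ as $\eta\to0$.

For the upper bound we use the known reduction of parallel paths to parallel edges (see [4, 12]). Composing (1) along a path shows that it has the same total outflow as a single edge with the minimum of its capacities and the sum of its transit times. By (3), flow leaves the path in the order of entry, so the outflows of the individual players agree as well. Theorem 4 now applies, since it allows arbitrary inflow rates for the deviating player. ∎

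Adamik and Sering also ask about quickest flow objectives. We consider the following version. There is no horizon, the supplies continue forever, and the instance specifies a volume $M>0$. The cost of a player is the first time at which $M$ units of her flow have reached $t$. A profile is an $\alpha$-equilibrium if each player's cost is at most $\alpha$ times her cost after any deviation.

**Corollary 10.** *For this objective and $k\ge2$ equal players, the threshold is exactly $k$ in both information models, both for series-parallel networks and for all networks in which $t$ is reachable from $s$.*

*Proof.* Let $H^*$ be the smallest horizon for which $\mathrm{OPT}=M$. No player can have cost below $H^*$. By (4), the optimum for the horizon $kH^*$ is at least $kM$. The constant profile of Proposition 1 for this horizon gives every player cost at most $kH^*$.

For the lower bound, take the network of Theorem 5 and put $M=1-\delta_L$. Append an edge with transit time $1$ and capacity $\nu$ from $v_L$ to a new destination. It is the only edge leaving $v_L$, so the proofs of Lemmas 6 and 7 remain valid.

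In every profile some player has cost at least $kM/\nu$, because $kM$ units must cross the new edge before all players are done. By Lemma 7, this player can bring $M$ units to $v_L$ by time $H_L$. By (P), at most $1+\lambda_L$ units have entered the new edge by then. Her cost is then at most $H_L+1+(1+\lambda_L)/\nu$.

As $\nu\to0$, the ratio of these two bounds tends to $k(1-\delta_L)/(1+\lambda_L)\ge(1-\varepsilon)k$. Since $\varepsilon$ was arbitrary, the claim follows. ∎

## 5 Further Research

Some thresholds remain open. For two equal players on parallel edges with temporal information, our bounds are $\gamma_2=1.264\ldots$ and $1.2985$. For unequal players in general networks, they are $k$ and $D/d_{\min}$. We do not know whether the threshold there is bounded by a function of $k$ alone.

The networks of Theorem 5 use more stages as the number of players grows, and their capacities and transit times are spread exponentially. It would be useful to know whether a bound on the number of edges per path, or on the ratio of the capacities, gives a threshold independent of $k$.

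Finally, all our lower bounds concern pure strategies. The randomness in Lemma 3 only serves to find one deterministic response, and that response depends on knowing the competitors' plans. How much randomization do the competitors need in order to protect their shares? For dynamic games in which each player owns a single packet, equilibria and their efficiency have been analyzed in detail [2, 15]. It would be interesting to have a comparable account of mixed equilibria with large players.
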